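# Query Exponents for Bilevel Hyperparameter Optimization with Convex Stationarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel hyperparameter optimization replace the lower-level problem by the constraints $c=\nabla_v g=0$. Shi and Gu (2021) state an $O(1/\sqrt K)$ rate for the objective gap and for $\|c\|^2$ when the objective and every constraint are convex and Lipschitz. We determine what rate is possible in this setting. We fix the number $m$ of hyperparameters, ignore factors polynomial in the number of model parameters, and allow exact queries to functions that satisfy the assumptions on the whole space.

The optimal rate is $K^{-2/m}$ up to logarithms. Thus the stated rate can be improved for $m\le3$ and is unattainable for $m\ge5$. Without convexity of the constraints, the optimal rate is $K^{-1/m}$ up to logarithms. With convex constraints and a strongly convex lower level of condition number $\kappa\ge288$, it is $K^{-2/m-\Theta(1/\sqrt\kappa)}$, where the constants depend on $m$. This last result rests on a dimension-free regularity theorem for the solution map of a lower level with convex partial derivatives.

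## Introduction

Hyperparameter optimization is often written as a bilevel problem. A validation loss $f(u,v)$ is minimized over hyperparameters $u\in\mathbb R^m$, while the model parameters $v\in\mathbb R^d$ minimize a training loss $g(u,v)$. The penalty method of (Mehra and Hamm 2019) avoids hypergradients by imposing the $d$ constraints $c_j=\partial g/\partial v_j=0$.

The DSGPHO algorithm of (Shi and Gu 2021) samples one constraint per step. Its analysis makes the unusual assumption that $f$ and every $c_j$ are jointly convex. Theorem 3 of that paper states that $K=O(\delta^{-4})$ iterations bring both the expected global objective gap and $\mathbb E\|c\|^2$ below $\delta^2$.

However, convex equality constraints need not define a convex set, so it is unclear what this assumption provides. General hardness results do not answer the question, because $c$ is also the gradient of a convex function of $v$.

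In this paper, we find the best exponent $p$ in a query bound $\mathrm{poly}(d)\,\delta^{-p}$ for fixed $m$. Table 1 lists the results.

| Lower level | Constraints $c_j$ | Lower bound on $p$ | Upper bound on $p$ |
|---|---|---|---|
| Convex | Lipschitz | $2m$ | $2m$ |
| Convex | Lipschitz, convex | $m$ | $m$ |
| Condition number $\kappa\ge288$ | Lipschitz, convex | $m-26m/\sqrt\kappa$ | $m-10^{-4}/\sqrt\kappa$ |

Table 1: Optimal query exponents for convex Lipschitz $f$ and exact queries. The second row is the setting of (Shi and Gu 2021), where $p=4$ is stated for all $m$.

**Contributions.**

1. We prove the lower bounds in Table 1 for all randomized algorithms, even when $g$ is known in advance. The instances have $d=O(\log K)$ and a zero Lagrange multiplier.
2. We give deterministic algorithms that match the first two rows up to logarithms. Hence convexity of the constraints exactly halves the exponent.
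3. For strongly convex lower levels with convex constraints, we prove that the solution map has order $1/\sqrt\kappa$ more derivatives, in mean square along lines, than a general Lipschitz map. This holds in every dimension and gives the third row.

## Related Works

In this section, we place the results among earlier work and credit the ideas that we borrow.

The analysis of (Shi and Gu 2021) follows (Xu 2020), which treats convex *inequality* constraints and bounds only their positive parts. Our results do not conflict with (Xu 2020). Other forms of hardness for bilevel problems are shown in (Chen, Xu, and Zhang 2024; Bolte et al. 2025).

Classical lower bounds for global optimization hide the optimum in one of many locations (Nemirovski and Yudin 1983), and we use the same principle. Writing a smooth function as a difference of convex functions transfers the classical exponent $m/2$ to the second row, while a uniform grid gives the upper bound $2m$. We know of no earlier result that narrows this gap.

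Exact regularization paths can have exponentially many pieces (Gärtner, Jaggi, and Maria 2012; Mairal and Yu 2012). Our main instance uses the folding idea behind those examples, which goes back to (Klee and Minty 1972). The additional task here is to control the size of the folds in terms of $\kappa$.

For one regularization parameter and suitable losses, $O(1/\delta)$ grid points give training gap $\delta^2$ (Mairal and Yu 2012; Giesen et al. 2012; Ndiaye et al. 2019). Our first algorithm uses a nonuniform grid, obtained from the resolvent parametrization of (Minty 1962) in the manner of (Dudley 1974; Bronshtein and Ivanov 1975).

In finite dimension, the inverse of a bi-Lipschitz delta-convex map is locally delta-convex (Veselý and Zajíček 1989). This can fail in infinite dimension (Duda 2001), and it does not supply the dimension-free estimate that we need. The scale $\sqrt\kappa$ in our estimate was suggested by the decay of inverses of banded matrices (Demko, Moss, and Smith 1984).

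## Preliminaries

In this section, we fix the problem class and record two tools.

### Bilevel Problem and Oracle

Let $w=(u,v)$, $W=[-1,1]^{m+d}$ and $c=\nabla_vg$. We consider
$$f^*=\min_{w\in W}f(w)\quad\text{s.t.}\quad c(w)=0.\tag{1}$$

**Assumption 1.** *The functions $f,g$ are $C^2$ on $\mathbb R^{m+d}$, $f$ is convex, and $g$ is convex in $v$. The maps $f$ and $c$ are $1$-Lipschitz, and (1) is feasible.*

**Assumption 2.** *Every $c_j$ is convex on $\mathbb R^{m+d}$.*

**Assumption 3.** *$\nabla^2_{vv}g\succeq I/\kappa$ everywhere.*

Assumptions 1 and 2 are those of (Shi and Gu 2021), normalized and with the convexity and Lipschitz conditions imposed globally. That paper bounds each $\|\nabla c_j\|$, which changes the Lipschitz constant of $c$ by at most a factor $\sqrt d$. Its bound on $|c|$ holds on $W$ by feasibility.

A *query* at $w$ returns the values and the first two derivatives of $f$ and $g$. One query can simulate a stochastic step of DSGPHO. For $\delta\in(0,1]$, a random point $\bar w\in W$ is a *$\delta$-solution* if
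$$\mathbb E[f(\bar w)-f^*]\le\delta^2,\qquad \mathbb E\|c(\bar w)\|^2\le\delta^2 .$$
The *exponent* of a class is the infimum of all $p$ such that $\mathrm{poly}(d)\,\delta^{-p}$ queries suffice, with $m$ and $\kappa$ fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$. Inequalities, absolute values and maxima of vectors are coordinatewise.

### Two Tools

**Lemma 1.** *Under Assumption 2, for every vector $p\ge0$ the function $g(u,v+p)-g(u,v)$ is convex in $(u,v)$. Hence $\nabla^2g(u,v+p)\succeq\nabla^2g(u,v)$.*

*Proof.* The function equals $\int_0^1\sum_jp_jc_j(u,v+tp)\,dt$. ∎

**Fact 1** (Nemirovski and Yudin 1983; Nemirovski, Onn, and Rothblum 2010). *For $L$-Lipschitz functions on a box in $\mathbb R^n$ of diameter $R$, the ellipsoid method does each of the following with $\mathrm{poly}(n)\log(2+LR/\epsilon)$ first-order evaluations.*

- *For a feasible convex program, it returns a point of the box with objective gap and constraint violation at most $\epsilon$.*
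- *For a convex-concave saddle problem, it returns a point with duality gap at most $\epsilon$.*

## Proposed Construction

In this section, we prove the lower bounds. We call zeros $w_1,\dots,w_N\in W$ of $c$ *$\Delta$-separated* if
$$\|c\|\ge\Delta\quad\text{on}\quad P=\operatorname{conv}\{(w_a+w_b)/2:\ a\ne b\}.$$
We first show that a convex objective can hide any one of these points.

**Lemma 2.** *Suppose $c$ is $1$-Lipschitz and has $N\ge2K+2$ zeros that are $\Delta$-separated. For every randomized algorithm making $K$ queries, there is a smooth convex $1$-Lipschitz $f\ge0$ with $f^*=0$ and*
$$\mathbb E f(\bar w)+\mathbb E\|c(\bar w)\|\ge\Delta/4 .$$

*Proof.* Let $r=\Delta/4$ and let $\mathbb B$ be the closed unit ball. Let $\phi_0$ be the distance to $P+2r\mathbb B$. Let $\phi_a$ be the distance to the convex hull of $P+2r\mathbb B$ and $w_a+r\mathbb B$. Since $c$ is $1$-Lipschitz, $\phi_0+\|c\|\ge\Delta/2$ everywhere.

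Outside $P+2r\mathbb B$, let $\nu(w)$ be the unit vector along $w-\mathrm{Proj}_P(w)$. It is $1/(2r)$-Lipschitz there. If $\phi_a(w)\ne\phi_0(w)$, then $w\notin P+2r\mathbb B$ and
$$\nu(w)\cdot w_a>\max_{x\in P}\nu(w)\cdot x+r.$$
Indeed, otherwise the larger set would lie in a half-space at distance $\phi_0(w)$ from $w$. Taking $x=(w_a+w_b)/2$ gives $\nu(w)\cdot(w_a-w_b)>2r$ for all $b\ne a$.

If also $\phi_b(w')\ne\phi_0(w')$, then $(\nu(w)-\nu(w'))\cdot(w_a-w_b)>4r$. Hence the sets $\{\phi_a\ne\phi_0\}$ are at pairwise distance at least $r_0=8r^2/\operatorname{diam}W$.

Convolve $\phi_0$ and each $\phi_a$ with a smooth symmetric probability density supported in a ball of radius less than $\min(r,r_0/3)$. The resulting functions $f_0,f_a$ are nonnegative, convex and $1$-Lipschitz. They satisfy $f_a(w_a)=0$ and, by Jensen's inequality, $f_0\ge\phi_0$. Every point has a neighborhood on which $f_a=f_0$ for all but at most one $a$.

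Fix the random seed and run the algorithm on $f_0$. Its queries and its output exclude at most $K+1\le N/2$ indices. For every other $a$, the run on $f_a$ is identical and $f_a(\bar w)+\|c(\bar w)\|\ge\Delta/2$. Averaging over $a$ and the seed proves the claim. ∎

Next we construct many separated zeros under Assumption 2. Each layer of the construction folds the previous layer in half and shrinks it by a further factor $1+2\eta$.

**Lemma 3.** *Let $k\ge1$, $0<\eta\le1/2$, $\rho=2+4\eta$ and $d=3mk$. There is a jointly convex $g$ that satisfies the conditions on $g$ in Assumptions 1–3 with $\kappa=72/\eta^2$, and for which $c$ has $2^{mk}$ zeros that are $\Delta$-separated with*
$$\Delta=\frac{\eta^2\rho^{-k}}{96\sqrt d}.$$

*Proof.* Put $\tau=\eta^2\rho^{-k}/2$. Let $\psi(y)=(y+\tau)^2/(4\tau)$ for $|y|\le\tau$, and $\psi(y)=y_+$ otherwise. Then $\psi$ is convex and $C^1$, with $0\le\psi'\le1$ and $\psi(y)\le y_++\tau/4$. Let $\Psi'=\psi$.

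We start with one hyperparameter $x_0$ and model parameters $x_i,y_i^+,y_i^-$ for $1\le i\le k$. Write $r_i^\pm=\pm x_{i-1}-x_i-\rho^{-i}$ and
$$\hat g=\sum_{i=1}^k\Big[\frac{\eta^2}2x_i^2+2\eta\rho^{-i}x_i+\sum_\pm\big((y_i^\pm-r_i^\pm)^2+2\Psi(y_i^\pm)\big)\Big].$$
Each partial derivative is affine, or affine plus $2\psi(y_i^\pm)$, so it is convex.

*Conditioning.* Take a direction $(x_0,x,y)$, and let $\dot r$ be the linear part of $r$ in that direction. Then $\|\dot r\|\le2\|(x_0,x)\|$, and the second derivative of $\hat g$ is
$$\eta^2\|x\|^2+2\|y-\dot r\|^2+2\sum\psi'\cdot(y_i^\pm)^2 .$$
This lies between $0$ and $12\|(x_0,x,y)\|^2$. If $x_0=0$, then $\|y\|\le\|y-\dot r\|+2\|x\|$, so $\|(x,y)\|^2\le6(\|x\|^2+\|y-\dot r\|^2)$. Therefore $\nabla^2_{vv}\hat g\succeq\eta^2I/6$.

*Zeros.* Given $\sigma\in\{\pm1\}^k$, start from $x_k=\lambda_{k+1}=0$. For $i=k,\dots,1$, define
$$\lambda_i=2\eta\rho^{-i}+\eta^2x_i+\sigma_{i+1}\lambda_{i+1},\qquad x_{i-1}=\sigma_i(x_i+\rho^{-i}+\lambda_i).\tag2$$
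We claim that $|x_i|\le\rho^{-i}$ and $\eta^2\rho^{-i}\le\lambda_i\le4\eta\rho^{-i}$. Suppose $|x_i|\le\rho^{-i}$ and $|\lambda_{i+1}|\le4\eta\rho^{-i-1}$. Since $4\eta/\rho\le2\eta-2\eta^2$, we get
$$|\lambda_i-2\eta\rho^{-i}|\le(2\eta-\eta^2)\rho^{-i},\qquad |x_{i-1}|\le(2+4\eta)\rho^{-i}=\rho^{-(i-1)}.$$
The claim follows by induction.

Consequently $r_i^{\sigma_i}=\lambda_i\ge2\tau$ and $r_i^{-\sigma_i}=-2(x_i+\rho^{-i})-\lambda_i\in[-2,-2\tau]$. Set $y_i^{\sigma_i}=\lambda_i/2$ and $y_i^{-\sigma_i}=r_i^{-\sigma_i}$. Then all $y$-derivatives of $\hat g$ vanish. The $x_i$-derivative is $\eta^2x_i+2\eta\rho^{-i}-\lambda_i+\sigma_{i+1}\lambda_{i+1}$, which vanishes by (2). This gives $2^k$ zeros with all coordinates in $[-2,2]$.

*Separation.* If two sign patterns differ at $i$, their values of $y_i^+$ are some $y\ge\tau$ and $y'\le-\tau$. At the midpoint of the two zeros, the $y_i^+$-derivative equals
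$$2\psi\Big(\frac{y+y'}2\Big)-\psi(y)-\psi(y')\le(y+y')_++\frac\tau2-y\le-\frac\tau2 .$$

Let $g$ be the sum of $m$ copies of $\hat g(2\,\cdot)/48$ on disjoint variables. It has the required Hessian bounds, and $c$ has $2^{mk}$ zeros in $W$. At the midpoint of any two, every $c_j$ is nonpositive by convexity, and one is at most $-\tau/48$. The convex function $\sum_jc_j$ is therefore at most $-\tau/48$ on $P$. Thus $\|c\|\ge\tau/(48\sqrt d)$ on $P$. ∎

Without Assumption 2, the same number of zeros can be separated much further.

**Lemma 4.** *For $k\ge1$ and $d=2mk$, there is a $g$ as in Assumption 1 for which $c$ has $2^{mk}$ zeros that are $\Delta$-separated with $\Delta=2^{-k/2}/(12\sqrt d)$.*

*Proof.* Order $\{\pm1\}^k$ so that neighbors differ in one sign, and assign equally spaced points $u_\sigma$ from $-1$ to $1$. Choose a smooth curve $\xi:\mathbb R\to\mathbb R^k$ with $\xi(u_\sigma)=\sigma$ and $\|\xi'\|\le2^{k+1}$. With $\epsilon=2^{-k/2}$, let
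$$\hat g(u,x,y)=\epsilon^2\sum_{i=1}^k\Big[2(x_i-\xi_i(u))^2+2(y_i/\epsilon)^2+\sin(y_i/\epsilon)\cos(\pi x_i/2)\Big].$$
In the variables $(x_i,y_i/\epsilon)$, the last term in the bracket has Hessian norm at most $1+\pi^2/4<4$. Hence $0\preceq\nabla^2_{vv}\hat g\preceq8I$. Also $\|\nabla^2_{uv}\hat g\|\le8$.

Let $g$ be the sum of $m$ copies of $\hat g/12$, so that $c$ is $1$-Lipschitz. Each copy has the zeros $(u_\sigma,\sigma,0)$. On $P$ we have $y=0$, and the $y$-components of $c$ sum to $\frac\epsilon{12}\sum_i\cos(\pi x_i/2)$. This function is concave on the cube. It is at least $\epsilon/12$ at every midpoint, and hence on $P$. ∎

**Theorem 1.** *Fix $m$ and let $K\ge2$. In each case below, every randomized algorithm making $K$ queries has an instance with $d=O(\log K)$ on which $\mathbb E[f(\bar w)-f^*]+\mathbb E\|c(\bar w)\|$ is at least*

- *(a) $\Omega(K^{-1/(2m)}\log^{-1/2}K)$ under Assumption 1;*
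- *(b) $\Omega(K^{-1/m}\log^{-5/2}K)$ under Assumptions 1 and 2;*
- *(c) $\Omega(\kappa^{-1}K^{-(1+26/\sqrt\kappa)/m}\log^{-1/2}K)$ under Assumptions 1–3, if $\kappa\ge288$.*

*Proof.* Take $k=\lceil\log_2(2K+2)/m\rceil$, so that $2^k\le8K^{1/m}$, and apply Lemma 2. For (a), use Lemma 4. For (b), use Lemma 3 with $\eta=1/(2k)$, which gives $\rho^k\le e2^k$. For (c), use Lemma 3 with $\eta=\sqrt{72/\kappa}$, and note that $\rho\le2^{1+3\eta}$ and $3\eta\le26/\sqrt\kappa$. ∎

**Remark 1.** In these instances the optimum minimizes $f$ over the whole space, so $z^*=0$ is a Lagrange multiplier. For fixed penalty and step-size parameters, the constants in (Shi and Gu 2021, Theorem 3) are then polynomial in $d=O(\log K)$. That theorem would bound the error in (b) by $K^{-1/4}\mathrm{polylog}(K)$. It therefore fails for $m\ge5$.

## Convergence Analysis

In this section, we prove the upper bounds. Both algorithms cover the feasible set by convex sets on which $\|c\|$ is small, and then minimize $f$ over each set.

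### Convex Lower Level

Let $V'=[-2,2]^d$ and define
$$G(u,v)=g(u,v)-g(u,2\cdot\mathbf 1),\qquad B(u)=\min_{v\in V'}G(u,v),\qquad D=G-B .$$
Thus $D$ is the training gap relative to $V'$, and it vanishes at feasible points. Since $g(u,v)-g(u,v')$ is $\|v-v'\|$-Lipschitz in $u$, the function $B$ is $4\sqrt d$-Lipschitz. For $v\in[-1,1]^d$, both $G(\cdot,v)$ and $D(\cdot,v)$ are $3\sqrt d$-Lipschitz.

Put $h=\delta/5$. We call $\mathcal N\subset\mathbb R^m$ a *net* if every feasible $(u^*,v^*)$ has some $\hat u\in\mathcal N$ with
$$\|\hat u-u^*\|\le2h,\qquad D(\hat u,v^*)\le h^2/2 .$$

**Lemma 5.** *Under Assumption 1, a uniform grid with $O((\sqrt d/h^2)^m)$ points is a net. Under Assumptions 1 and 2, a net with $O((\sqrt d/h)^m)$ points can be computed using $\mathrm{poly}(d)\log(1/h)$ queries per point.*

*Proof.* For the first claim, take a grid of $[-1,1]^m$ with covering radius $h^2/(6\sqrt d)$.

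For the second, Lemma 1 shows that $G(\cdot,v)$ is concave for $v\in V'$, so $B$ is concave. For $y\in\mathbb R^m$, let
$$u(y)=\arg\max_u\ B(u)-\tfrac12\|u-y\|^2 .$$
Then $u(y)-y$ is a supergradient of $B$ at $u(y)$.

Given a feasible $(u^*,v^*)$, put $a=\nabla_uG(u^*,v^*)$ and $y^*=u^*-a$. Note that $\|y^*\|_\infty\le4\sqrt d$. For $u=u(y)$, concavity gives
$$G(u,v^*)\le B(u^*)+a\cdot(u-u^*),\qquad B(u^*)\le B(u)+(u-y)\cdot(u^*-u).$$
Adding these, we obtain
$$0\le D(u,v^*)\le(y-y^*)\cdot(u-u^*)-\|u-u^*\|^2 .$$
If $\|y-y^*\|\le h$, it follows that $\|u-u^*\|\le h$ and $D(u,v^*)\le h^2/4$.

Let $y$ range over a grid of $[-4\sqrt d,4\sqrt d]^m$ with covering radius $h$. Approximations of the points $u(y)$ to within $h^2/(12\sqrt d)$ then form a net. To compute one, apply Fact 1 to $G(u,v)-\frac12\|u-y\|^2$ on $\{\|u-y\|_\infty\le4\sqrt d\}\times V'$. By strong concavity, duality gap $\epsilon$ gives error at most $\sqrt{2\epsilon}$ in $u(y)$. ∎

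**Algorithm 1.**

1. Compute the net $\mathcal N$ of Lemma 5.
2. For each $\hat u\in\mathcal N$, compute $\hat\gamma$ with $0\le\hat\gamma-\min_{V'}g(\hat u,\cdot)\le h^2/2$.
3. For each $\hat u$, apply Fact 1 with tolerance $h^2$ to
$$\min\{f(u,v):\ (u,v)\in W,\ \|u-\hat u\|\le2h,\ g(\hat u,v)\le\hat\gamma+h^2/2\}.$$
4. Among the outputs that violate their constraints by at most $h^2$, return one with the least $f$.

**Theorem 2.** *Algorithm 1 returns a $\delta$-solution. It uses $\mathrm{poly}(d)\,\delta^{-2m}\log(2/\delta)$ queries under Assumption 1, and $\mathrm{poly}(d)\,\delta^{-m}\log(2/\delta)$ queries under Assumptions 1 and 2.*

*Proof.* One of the programs in step 3 has an optimum of (1) as a feasible point. Hence the algorithm returns a point $(u,v)$ with $f(u,v)\le f^*+h^2$. For the corresponding $\hat u$, we have $\|u-\hat u\|\le3h$ and $D(\hat u,v)\le2h^2$.

If $\|c(\hat u,v)\|>2h$, a step of length $2h$ along $-c$ would stay in $V'$ and lower $g(\hat u,\cdot)$ by more than $2h^2$. This is impossible, so $\|c(u,v)\|\le2h+3h=\delta$.

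All diameters and Lipschitz constants involved are polynomial in $d$. The query counts follow from Fact 1 and Lemma 5. ∎

### Strongly Convex Lower Level

Under Assumption 3, the minimizer $v(u)$ of $g(u,\cdot)$ is $C^1$ and $\kappa$-Lipschitz. We now show that convex constraints force more regularity. The proof approaches the solution curve from above by polygons, along which Lemma 1 orders the Hessians.

For a segment $J=[a,b]$, write $s_J=v(\frac{a+b}2)-\frac12(v(a)+v(b))$. Let $\mathcal D_n$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-n}$.

**Theorem 3.** *Let $g(t,v)$ be $C^2$ on $\mathbb R\times\mathbb R^d$, with every $c_j$ convex, $I\preceq\nabla^2_{vv}g\preceq\kappa I$ and $\|\partial_tc\|\le1$. Let $v_n$ be the piecewise linear interpolant of $v(t)$ on $\mathcal D_n$, and let $T=\lceil2500\sqrt\kappa\rceil$. Then for all $n\ge0$,*
$$\|v'-v_n'\|^2_{L^2[0,1]}\le2\cdot2^{-n/T},\qquad\sum_{J\in\mathcal D_n}\|s_J\|^2\le2^{-n(1+1/T)} .$$

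*Proof.* *Step 1: normalization.* Let $w(t)=(t,v(t))$. The function $g(w(t))$ is $C^2$, because its derivative is $(\partial_tg)(w(t))$. Subtract it from $g$, which leaves $c$ unchanged. Now $\nabla g(w(t))=0$, so $H(t)=\nabla^2g(w(t))$ satisfies $Hw'=0$. Moreover, for $p\in\mathbb R^d$,
$$\|c(t,v(t)+p)\|\le\kappa\|p\|,\qquad|(\partial_tg)(t,v(t)+p)|\le\|p\| .\tag3$$

The function $v_l'$ is the average of $v'$ on each interval of $\mathcal D_l$, and $\|v'\|\le1$. Hence the differences $\phi_l=v_{l+1}'-v_l'$ are orthogonal in $L^2$. Put $b_l=\|\phi_l\|_{L^2}$, so that
$$b_l^2=4\cdot2^l\sum_{J\in\mathcal D_l}\|s_J\|^2.\tag4$$
Set $b_{-1}=1$, and define
$$R_n^2=\sum_{l\ge n}b_l^2,\qquad\beta_k=\sum_{l\ge-1}2^{-|k-l|/2}b_l .$$
For $n\ge0$ we have $R_n=\|v'-v_n'\|_{L^2}\le1$. By (4), it suffices to prove $R_n^2\le2\cdot2^{-n/T}$.

*Step 2: decreasing polygons.* For each endpoint $x$ of an interval in $\mathcal D_k$, let
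$$p_k(x)=\sum_{l\ge k}\max\big\{|s_J|:\ J\in\mathcal D_l,\ J\subset[x-2^{1-k},x+2^{1-k}]\big\}\in\mathbb R^d,$$
and interpolate linearly between these endpoints. Each $J$ lies in at most four of the windows. So (4) and the triangle inequality give
$$\pi_k:=\Big(\sum_x\|p_k(x)\|^2\Big)^{1/2}\le\sum_{l\ge k}2^{-l/2}b_l\le2^{-k/2}\beta_k,\qquad\|p_k'\|_{L^2}\le2\cdot2^{k/2}\pi_k\le2\beta_k .\tag5$$

Let $J\in\mathcal D_k$. The level-$k$ window of either endpoint of $J$ contains $J$. It also contains the level-$(k+1)$ windows of both endpoints and the midpoint. Thus on $J$,
$$p_k\ge|s_J|+p_{k+1}\ge v_{k+1}-v_k+p_{k+1}.$$
Therefore $v_k+p_k$ is nonincreasing in $k$, and it is at least $\lim_lv_l=v$. Put $w_k(t)=(t,v_k(t)+p_k(t))$ and $H_k=\nabla^2g(w_k)$. Lemma 1 gives
$$H_k\succeq H_{k+1}\succeq H\quad\text{for every }t.\tag6$$

*Step 3: interaction between scales.* Write $H_k[a,b]=a^\top H_kb$. We claim that for $0\le l\le k$,
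$$\Big|\int_0^1H_k[w_k',w_l']\,dt\Big|\le8\kappa\,2^{-(k-l)/2}\beta_k\beta_l .\tag7$$
We have $H_kw_k'=\frac d{dt}\nabla g(w_k)$ and
$$w_l'=(1,v_0')+\sum_{0\le i<l}(0,\phi_i)+(0,p_l').$$
At the endpoints $x$ of $\mathcal D_k$ we have $v_k(x)=v(x)$, so (3) applies with $p=p_k(x)$. The constant term $(1,v_0')$ therefore contributes at most
$$(1+\kappa)(\|p_k(0)\|+\|p_k(1)\|)\le2\sqrt2\,\kappa\pi_k.$$
If $\phi$ is constant on the intervals of $\mathcal D_j$ with $j\le k$, we integrate over each interval and apply Cauchy–Schwarz to get
$$\Big|\int_0^1\phi\cdot\tfrac d{dt}c(w_k)\,dt\Big|\le2\kappa\pi_k\,2^{j/2}\|\phi\|_{L^2}.$$
Use this for $\phi_i$ with $j=i+1$, and for $p_l'$ with $j=l$. The total is at most
$$\kappa\pi_k\Big(4\sum_{-1\le i<l}2^{i/2}b_i+4\cdot2^{l/2}\beta_l\Big)\le8\kappa\pi_k2^{l/2}\beta_l .$$
Together with (5), this proves (7).

*Step 4: summing over $T$ scales.* Fix $n\ge0$. Let $S_k=w_n'+\dots+w_k'$, $S=S_{n+T-1}$ and $\Sigma=\sum_{k\ge n}\beta_k^2$. For $k>n$, (6) gives
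$$H_k[S_k,S_k]\le H_{k-1}[S_{k-1},S_{k-1}]+2H_k[w_k',S_{k-1}]+H_k[w_k',w_k'].$$
Telescope this inequality and integrate. Using (6), (7) and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we obtain
$$\int_0^1H[S,S]\,dt\le8\kappa\sum_{k,l\ge n}2^{-|k-l|/2}\beta_k\beta_l\le48\kappa\Sigma .$$
On the other hand, $Hw'=0$ and $S-Tw'$ has zero first coordinate. Since $\nabla^2_{vv}g\succeq I$,
$$H[S,S]\ge\Big\|\sum_{k=n}^{n+T-1}(v_k'-v'+p_k')\Big\|^2 .$$
Each $\phi_l$ with $l\ge n+T$ occurs $T$ times in $\sum_k(v'-v_k')$, so that sum has $L^2$ norm at least $TR_{n+T}$. By (5), $\|\sum_kp_k'\|_{L^2}\le2\sqrt{T\Sigma}$. Hence
$$R_{n+T}\le\Big(\frac{7\sqrt\kappa}T+\frac2{\sqrt T}\Big)\sqrt\Sigma\le0.043\sqrt\Sigma .\tag8$$

*Step 5: induction.* Cauchy–Schwarz gives $\beta_k^2\le6\sum_l2^{-|k-l|/2}b_l^2$. Summing over $k\ge n$, we get
$$\Sigma\le36\sum_{l=-1}^n2^{-(n-l)/2}R_l^2 .$$
The bound $R_l^2\le2\cdot2^{-l/T}$ is immediate for $-1\le l\le T$. Suppose it holds for all $l\le n$. Since $T\ge4$,
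$$\Sigma\le72\cdot2^{-n/T}\sum_{j\ge0}2^{-j/4}\le454\cdot2^{-n/T}.$$
Then (8) gives $R_{n+T}^2\le2^{-n/T}=2\cdot2^{-(n+T)/T}$, which completes the induction. ∎

To use Theorem 3, we need a test that certifies an affine approximation of $v$. Let $Q\subset\mathbb R^m$ be a cube with center $x$ and side $2^{1-l}$, and put $r=m2^{-l}$. Define $J_i(Q)=[x-re_i,x+re_i]$ and
$$E(Q)=\sum_{i=1}^m\|s_{J_i(Q)}\|,\qquad a_Q(u)=v(x)+\sum_{i=1}^m(u_i-x_i)\frac{v(x+re_i)-v(x-re_i)}{2r}.$$

**Lemma 6.** *Under Assumptions 1–3, $\|a_Q(u)-v(u)\|\le2\kappa E(Q)$ for all $u\in Q$.*

*Proof.* The cube $Q$ lies in the cross-polytope with vertices $x\pm re_i$. The map $\gamma(u)=c(u,a_Q(u))$ has convex coordinates. It vanishes at $x$ and has norm at most $\|s_{J_i(Q)}\|$ at $x\pm re_i$.

Let $M$ be the coordinatewise maximum of $|\gamma|$ over these vertices, so that $\|M\|\le2E(Q)$. Convexity gives $\gamma(u)\le M$ and $\gamma(u)\ge-\gamma(2x-u)\ge-M$. Thus $\|\gamma(u)\|\le2E(Q)$, and strong convexity finishes the proof. ∎

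**Algorithm 2.** Let $\theta=\delta/(20\kappa)$. Compute each required value of $v$ by gradient descent to accuracy $\theta/(4m)$. Denote the resulting approximations of $E$ and $a_Q$ by $\hat E$ and $\hat a_Q$.

1. Starting from $[-1,1]^m$, split a cube into its $2^m$ children whenever $\hat E(Q)>\theta$.
2. For each final cube $Q$, apply Fact 1 on $Q\times[-1,1]^d$ with tolerance $\delta^2/4$ to minimize $f(u,v)$ subject to $\|v-\hat a_Q(u)\|\le\delta/4$.
3. Among the outputs that meet the constraint tolerance, return one with the least $f$.

**Theorem 4.** *Under Assumptions 1–3, Algorithm 2 returns a $\delta$-solution. With $T=\lceil2500\sqrt\kappa\rceil$, it examines*
$$O\big((\kappa^2/\delta)^{\,m-1/(3T)}\big)$$
*cubes, independently of $d$. Each cube costs $\mathrm{poly}(d,\kappa)\log(2/\delta)$ queries.*

*Proof.* We have $|\hat E-E|\le\theta/2$ and $\|\hat a_Q-a_Q\|\le\theta$ on $Q$. By Lemma 6, $\|\hat a_Q-v\|\le5\kappa\theta=\delta/4$ on every final cube. Hence the programs in step 2 cover the feasible set, and the objective gap is at most $\delta^2$. Every accepted point satisfies $\|c(u,v)\|\le\|v-v(u)\|\le\delta$. The cost per cube follows from Fact 1 and the linear convergence of gradient descent.

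It remains to count the cubes. Consider the cubes of side $2^{1-l}$ whose centers lie on one line in direction $e_i$. Their segments $J_i(Q)$ fall into at most $m$ families of consecutive segments. Each family consists of level-$l$ dyadic subintervals of some segment $[u_0,u_0+2me_i]$. Theorem 3 applies to
$$\tilde g(t,v)=\frac{g(u_0+2mt\,e_i,\ 2m\kappa v)}{4m^2\kappa},$$
whose minimizer is $v(u_0+2mt\,e_i)/(2m\kappa)$. Summing over families, lines and directions shows that the mean of $E(Q)^2$ over all $2^{lm}$ cubes of this level is $O(\kappa^22^{-l(2+1/T)})$.

Put $\Lambda=2m^2\kappa/\theta=O(\kappa^2/\delta)$. A split cube has $E(Q)\ge\theta/2$. By Markov's inequality and $\min(1,z)\le z^{1/3}$, the fraction of level-$l$ cubes that are split is
$$O\big((\Lambda^22^{-l(2+1/T)})^{1/3}\big).$$
Since $E(Q)\le m^2\kappa2^{-l}$, no cube is split once $2^l>\Lambda$. The total number of splits is therefore
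$$O\Big(\Lambda^{2/3}\sum_{2^l\le\Lambda}2^{l(m-(2+1/T)/3)}\Big)=O(\Lambda^{m-1/(3T)}).\qquad∎$$

**Corollary 1.** *For fixed $m$, the exponent is $2m$ under Assumption 1, and $m$ under Assumptions 1 and 2. Under Assumptions 1–3 with $\kappa\ge288$, it lies between $m-26m/\sqrt\kappa$ and $m-10^{-4}/\sqrt\kappa$.*

*Proof.* Theorems 2 and 4 give the upper bounds, since $3T\le10^4\sqrt\kappa$. A $\delta$-solution satisfies $\mathbb E[f(\bar w)-f^*]+\mathbb E\|c(\bar w)\|\le2\delta$. On the instances of Theorem 1, factors polynomial in $d$ are polylogarithmic in $K$. Hence that theorem gives the lower bounds $2m$, $m$ and $m/(1+26/\sqrt\kappa)\ge m-26m/\sqrt\kappa$. ∎

## Conclusion

We determined the query exponent of bilevel optimization with a convex objective and convex stationarity constraints. For fixed $m$, with exact queries and constants polynomial in $d$, the best rate in the criterion of (Shi and Gu 2021) is $K^{-2/m}$ up to logarithms. The threshold for their $O(1/\sqrt K)$ rate is therefore four hyperparameters. Strong convexity of the lower level improves the exponent by an amount of order $1/\sqrt\kappa$ for large $\kappa$.

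Two questions remain open. In the strongly convex case, our upper and lower bounds on this improvement differ by a factor of order $m$. Also, our algorithms use exact values of $f$ and $g$, so the optimal rate may be slower when only stochastic gradients and sampled constraints are available.
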